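\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\En{\mathcal{E}}
\def\MV{\mathrm{MV}}

\title{Bayes Regret under Decision Variance:\\ Optimal Learners Play Dominated Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the mean-variance criterion of Vakili, Boukouvalas and Zhao, a learner pays for the variance of its own decisions. This paper asks whether such a learner should ever choose an action that it knows to be inferior. For exponential families of rewards, the optimal regret averaged over a prior is shown to be $(C^*+o(1))\sqrt T$, with an explicit constant $C^*$, in both the bandit and the full information settings. In each setting the constant is attained by one policy that uses neither the prior nor the horizon. When two actions are nearly tied, this policy passes from one to the other through strictly inferior actions with intermediate means. Every asymptotically optimal policy must play these actions equally often, even an action known in advance to have a lower mean and a higher variance than another. The gain can be large: for $K$ Gaussian actions with independent uniform priors, $C^*=\Theta(K^{2/3})$, while the best constant among policies that avoid clearly inferior actions is $\Theta(K)$.
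\end{abstract}

\noindent\textbf{Keywords:} Online Learning, Multi-Armed Bandit, Decision Variance, Bayes Regret

\section{Introduction}

\subsection{Online Learning with Decision Variance}

A learner repeatedly picks one of the actions in $[K]=\{1,\dots,K\}$. At time $t$, action $k$ pays a reward $X_{k,t}$ with unknown mean $\mu_k$ and variance $\sigma_k^2$. For a risk tolerance $\lambda\ge0$, let $\MV(X)=\mathrm{Var}(X)-\lambda\E[X]$. Write $M_k=\sigma_k^2-\lambda\mu_k$ for the mean-variance of action $k$ and $\Gamma_k=M_k-\min_lM_l$ for its gap.

Vakili, Boukouvalas and Zhao~\cite{VBZ} evaluate a policy $\pi$ by $\sum_t\MV(X_{\pi_t,t})$. By the law of total variance (their Lemma~2), the regret is
\begin{equation}\label{eq:regret}
R_\pi(T)=\sum_{k=1}^K\Gamma_k\,\E[\tau_{k,T}]+\sum_{t=1}^T\mathrm{Var}(\mu_{\pi_t}),
\end{equation}
where $\tau_{k,T}$ counts the plays of action $k$. The second sum is the decision variance. It matters most when two actions with different means are nearly tied in mean-variance, since noise then decides which one is played.

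The policies in~\cite{VBZ}, like their risk-neutral ancestors, play an action only if it might be the best or if more needs to be learned about it. We ask whether this principle survives the decision variance. \emph{Should a risk-averse learner ever play an action that it knows to be inferior, when doing so yields no information?}

\subsection{Bayes Regret and Main Results}

On a fixed instance with a unique best action, a near-tie is eventually resolved. To keep near-ties in view, we average~\eqref{eq:regret} over a prior on instances, as Lai~\cite{Lai} did for risk-neutral bandits. The variance is still computed under each fixed instance. The resulting Bayes regret is therefore not linear in the policy, and it cannot be minimized by minimizing a posterior loss.

In Sec.~\ref{sec:lower} we prove a lower bound $(C^*-o(1))\sqrt T$. The constant is an integral, over the instances with two tied best actions, of the value of a small convex program. In Sec.~\ref{sec:policy} we give policies that attain it. Bandit feedback multiplies the full information constant by at most $\sqrt2$, whatever the number of actions.

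The convex program answers the question. At a tie between actions $i$ and $j$, inferior actions lower the cost exactly when some action $k$ satisfies
\begin{equation}\label{eq:wet}
\Gamma_k<(\mu_k-\mu_i)(\mu_j-\mu_k).
\end{equation}
The reason is that a noisy switch between two means costs the square of their difference, so two well separated small switches are cheaper than one large switch. We determine how often every asymptotically optimal policy plays each inferior action. In Sec.~\ref{sec:examples} we show that such an action may be dominated in both mean and variance, and that avoiding inferior actions can multiply the regret by a factor of order $K^{1/3}$.

\subsection{Related Work}

The study in~\cite{VBZ} concerns distribution-dependent and worst-case regret. Our proofs use only its identity~\eqref{eq:regret}. Earlier work on mean-variance bandits~\cite{Sani,VZ} penalizes the fluctuation of rewards within one run, which is a different objective. In the risk-neutral bandit problem, the Bayes regret has order $\log^2T$, and its constant is also an integral over ties~\cite{Lai}.

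The closest recent work prices the variability of decisions across runs. Besbes and Rieger~\cite{BR1} decompose the risk of a data-driven decision under conditional value at risk. For the newsvendor, they obtain the minimax rate $n^{-1/4}$ by averaging order statistics~\cite{BR2}. Their policies also use intermediate decisions, but at their critical instance all intermediate decisions are optimal. Fractional rules likewise arise in treatment choice under nonlinear regret~\cite{KLQ}. For bandits, the worst-case product of regret and the standard deviation of play counts is studied in~\cite{CL,WYZ}, and exact replicability in~\cite{Esf}. To our knowledge, neither the Bayes regret for~\eqref{eq:regret} nor the need for inferior actions has been identified before.

Two ideas in our proofs come from elsewhere. First, the averaged decision variance resembles the nonlocal energies in the theory of phase transitions, whose limits are surface integrals of an optimal profile cost~\cite{AB}. There, a third phase enters between two others when the surface tensions violate the triangle inequality. This is called wetting; see~\cite{EO}. For two actions, Lemma~\ref{lem:profile}(d) below is a one-dimensional rearrangement inequality of the kind found in~\cite{AB,Borell}. Second, the use of a direction in which all actions are equally informative, and the resulting optimality of Neyman allocation, follow Adusumilli~\cite{Adu} and Armstrong~\cite{Arm}. We prove the versions that we need.

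\section{Problem Formulation and Preliminaries}

Rewards are independent across actions and i.i.d.\ over time. The learner sees only the chosen reward in the bandit setting, and all $K\ge2$ rewards in the full information setting. Policies may be randomized and may depend on the horizon and the prior.

The rewards of action $k$ follow a minimal exponential family with density $\exp(\theta_k\cdot Y_k(x)-\psi_k(\theta_k))$ with respect to a base measure. The parameter $\theta_k$ lies in an open subset $\Theta_k$ of the natural parameter space. We assume that $\mu_k$ and $M_k$ are finite and smooth on $\Theta_k$ and that $\nabla M_k\ne0$ there. Gaussian rewards with unknown mean and variance qualify. So do rewards with arbitrary positive probabilities on a given finite set of at least three values, and Bernoulli rewards with mean different from $(1-\lambda)/2$.

Let $\Theta=\prod_k\Theta_k$, $I_k=\nabla^2\psi_k$ and $s_k=(\nabla M_k^\top I_k^{-1}\nabla M_k)^{1/2}$. Thus $s_k^2$ is the asymptotic variance of the maximum likelihood estimate of $M_k$. Put
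\[
s_{ij}=\begin{cases}\sqrt{s_i^2+s_j^2}&\text{under full information},\\ s_i+s_j&\text{under bandit feedback}.\end{cases}
\]

\paragraph{Ties and priors.} Let $D_{ij}=M_i-M_j$ and
\[
S_{ij}=\{\theta\in\Theta: M_i=M_j<M_k\text{ for all }k\ne i,j\}.
\]
Let $\nu_{ij}$ be the surface measure on $\{D_{ij}=0\}$ divided by $|\nabla D_{ij}|$. Each $M_k$ can serve as a local coordinate on $\Theta_k$, which gives the following fact.
\begin{itemize}
\item[(D)] On a compact subset of $\Theta$, the vector $(M_k)_{k\in[K]}$ has a bounded density under Lebesgue measure, and $(M_k)_{k\ne j}$ has a bounded density under $\nu_{ij}$.
\end{itemize}
In particular, the positive gaps are distinct at $\nu_{ij}$-almost every point of $S_{ij}$.

A \emph{prior} is a bounded probability density $w$ with compact support in $\Theta$ that is continuous at $\nu_{ij}$-almost every point of each $S_{ij}$. The Bayes regret is
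\[
B_\pi(T)=\int R_\pi(T;\theta)\,w(\theta)\,d\theta .
\]
By~\eqref{eq:regret}, the regret of round $t$ is $r_t(\theta)=L_\theta(p)$, where $p$ is the law of $\pi_t$ under $\theta$ and
\begin{equation}\label{eq:L}
L_\theta(p)=\sum_kp_k\Gamma_k+\sum_{k<l}p_kp_l(\mu_k-\mu_l)^2 .
\end{equation}
On compact sets of $\theta$, this function is uniformly bounded and uniformly Lipschitz in $p$. Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $\I[\cdot]$ is an indicator.

\section{Lower Bounds}\label{sec:lower}

\subsection{The Cost of a Tie}

Near a tie, each round reduces to the following Gaussian problem. Fix means $\mu_1,\dots,\mu_K$ and gaps with $\Gamma_i=\Gamma_j=0$ and $\Gamma_k>0$ otherwise. Define $L$ by~\eqref{eq:L}. The learner observes $h+Z$, where $h\in\R$ is the rescaled value of $D_{ij}$. A \emph{rule} is a measurable map $q$ from $\R$ to distributions on $[K]$. Its profile and its cost are
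\[
p(h)=\E[q(h+Z)],\qquad \En(q)=\int_\R L(p(h))\,dh .
\]

Let $J$ be the open interval between $\mu_i$ and $\mu_j$, and let $x=(x_k)_{k\ne i,j}$ be a nonnegative vector. The \emph{ladder} with widths $x$ is the following rule. It plays $i$ on $(-\infty,0]$. It then plays the actions $k\ne i,j$, in increasing order of $|\mu_k-\mu_i|$, on consecutive intervals of lengths $x_k$. It plays $j$ on the rest of the line.

Let $x(a,b)$ be the sum of the $x_k$ for which $\mu_k$ lies strictly between $a$ and $b$. Define $g(y)=\E[(\sqrt2Z-y)_+]$ and
\begin{equation}\label{eq:F}
F(x)=\sum_{k\ne i,j}\Gamma_kx_k+\iint_{J\times J}g(x(a,b))\,da\,db,\qquad \kappa=\inf_{x\ge0}F(x).
\end{equation}
The function $g$ is positive, decreasing and strictly convex. Hence $F$ is convex. A direct switch from $i$ to $j$ has $F(0)=g(0)(\mu_i-\mu_j)^2$, where $g(0)\approx0.564$.

\begin{lemma}\label{lem:profile}
\begin{enumerate}
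\item[(a)] The function $F$ has a minimizer. Every minimizer has $x_k\le|J|/\sqrt{\Gamma_k}$, and $x_k=0$ unless $\mu_k\in J$. Moreover, $\kappa<F(0)$ if and only if some $k$ satisfies~\eqref{eq:wet}.
\item[(b)] Suppose the positive gaps are distinct. Then the minimizer is unique, and its actions of positive width have distinct means. If other means and gaps converge to the given ones, their minimizers converge to this one.
\item[(c)] If $x_k=0$ whenever $\mu_k\notin J$, the ladder with widths $x$ has cost $F(x)$.
\item[(d)] There is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that the following holds. If a rule has $p_i(h_1)\ge1-\eta$ and $p_j(h_2)\ge1-\eta$ for some $h_1,h_2$, then $\En(q)\ge\kappa-|J|^2\omega(\eta)$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix A.

\subsection{Bayes Regret}

For $\theta\in S_{ij}$, let $\kappa(\theta)$ and $x(\theta)$ be the value and a minimizer of~\eqref{eq:F}, and set $x_i=x_j=0$. Define
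\begin{equation}\label{eq:C}
C^*=2\sum_{i<j}\int_{S_{ij}}s_{ij}\,\kappa\,w\,d\nu_{ij},\qquad
C^0=2g(0)\sum_{i<j}\int_{S_{ij}}s_{ij}\,(\mu_i-\mu_j)^2\,w\,d\nu_{ij}.
\end{equation}
By Lemma~\ref{lem:profile}(a), $C^*\le C^0$. The inequality is strict exactly when~\eqref{eq:wet} holds, for some $i,j,k$, on a subset of $S_{ij}$ of positive $w\,d\nu_{ij}$ measure.

We prove the lower bound for more general prices than the gaps, because varying the prices reveals which actions are played. Call continuous functions $W_1,\dots,W_K$ on $\Theta$ \emph{prices} if $W_k\ge\Gamma_k/2$ everywhere and $W_k=0$ wherever $\Gamma_k=0$. Let $r^W_t$, $B^W_\pi$, $\kappa^W$ and $C^W$ denote $r_t$, $B_\pi$, $\kappa$ and $C^*$ with $W_k$ in place of $\Gamma_k$ in~\eqref{eq:L} and~\eqref{eq:F}.

\begin{theorem}\label{thm:lower}
In either feedback setting, for every prior and all prices,
\[
\liminf_{T\to\infty}\ T^{-1/2}\inf_\pi B^W_\pi(T)\ge C^W .
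\]
In particular, $\inf_\pi B_\pi(T)\ge(C^*-o(1))\sqrt T$.
\end{theorem}
\noindent\emph{Proof.} See Appendix B.

\subsection{The Necessity of Inferior Actions}

Call a policy \emph{conventional} if, for every $k$ and every $\eta>0$,
\[
\int\I[\Gamma_k\ge\eta]\,\E_\theta[\tau_{k,T}]\,w\,d\theta=o(\sqrt T).
\]
This holds whenever $\E_\theta[\tau_{k,T}]=O(1+\Gamma_k^{-2}\log T)$ uniformly on the support of $w$. That is the usual guarantee for confidence bound and elimination policies, including MV-LCB and CB-AE in~\cite{VBZ}.

\begin{theorem}\label{thm:necessary}
The following hold in either feedback setting.
\begin{enumerate}
\item[(a)] Every conventional policy has $B_\pi(T)\ge(C^0-o(1))\sqrt T$.
\item[(b)] Suppose $B_\pi(T)=(C^*+o(1))\sqrt T$. For every $k$ and every continuous $\chi$ with compact support in $\{\Gamma_k>0\}$,
\begin{equation}\label{eq:counts}
\lim_{T\to\infty}\frac1{\sqrt T}\int\chi\,\E_\theta[\tau_{k,T}]\,w\,d\theta=2\sum_{i<j}\int_{S_{ij}}\chi\,s_{ij}\,x_k\,w\,d\nu_{ij}.
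\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $W_k=\Gamma_k+(\Gamma_k/\eta-1)_+$. A conventional policy has $B_\pi(T)=B^W_\pi(T)-o(\sqrt T)\ge(C^W-o(1))\sqrt T$. As $\eta\downarrow0$, the prices of all inferior actions increase to infinity. By Lemma~\ref{lem:profile}(a), $\kappa^W$ increases to $F(0)$ at every point of $S_{ij}$. Thus $C^W\to C^0$.

(b) Take $W_k=\Gamma_k+\epsilon\chi$ and $W_l=\Gamma_l$ for $l\ne k$. These are prices for small $\epsilon$ of either sign. If $x^\epsilon$ is a minimizer for them, then
\[
\epsilon\chi x^\epsilon_k\le\kappa^W-\kappa\le\epsilon\chi x_k .
\]
By Lemma~\ref{lem:profile}(a,b), $\chi x^\epsilon_k$ is uniformly bounded and tends to $\chi x_k$ almost everywhere. Hence $C^W=C^*+\epsilon A+o(\epsilon)$, where $A$ is the right side of~\eqref{eq:counts}. Let $A_T$ be the expression under the limit. Since $B^W_\pi(T)=B_\pi(T)+\epsilon\sqrt TA_T$, Theorem~\ref{thm:lower} gives $\liminf_T\epsilon A_T\ge\epsilon A+o(\epsilon)$. Letting $\epsilon\to0$ from each side proves $A_T\to A$.
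\end{proof}

\section{Risk-Averse Policies}\label{sec:policy}

Let $\hat\theta_{k,n}\in\Theta_k$ be the point at which $\nabla\psi_k$ equals the average of $Y_k$ over the first $n$ observations of action $k$. If there is no such point, use a fixed default in $\Theta_k$. In a given round, $N_k$ is the number of observations of $k$ made so far, and a hat denotes evaluation at $(\hat\theta_{k,N_k})_k$. Ties between actions are broken by index. Algorithm~\ref{alg} covers both settings.

\begin{algorithm}[h]
\caption{MV-Ladder Policy, round $t$.}\label{alg}
\begin{algorithmic}[1]
\State Let $b_t=t^{-1/3}$, and let $u_t$ be the fractional part of $t\sqrt2$.
\If{feedback is bandit and some $k\ne l$ have $\min(N_k,N_l)\le\big(1+\max(|\hat D_{kl}|,b_t)^{-2}\big)\log^2t$}
\State Play the less observed action of the first such pair (a \emph{forced} round).
\Else
\State Let $i<j$ be the two actions with the smallest $\hat M$.
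\State Under full information, set $\beta=0$.
\State Under bandit feedback, set $\beta=b_t$ if $u_t<\hat s_i/(\hat s_i+\hat s_j)$, and $\beta=-b_t$ otherwise.
\State Let $\hat x$ be the least-norm minimizer of~\eqref{eq:F} for $\hat\mu$ and $(\hat\Gamma_k)_{k\ne i,j}$, or $0$ if one of these gaps is $0$.
\State Play the action that the ladder with widths $\hat x$ and means $\hat\mu$ assigns to $\sqrt t\,(\hat D_{ij}-\beta)/\hat s_{ij}$.
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{The Full Information Setting}

Here MV-Ladder follows the leader unless the two best estimates are close. In that case it applies the optimal ladder to their standardized difference. Replacing $\hat x$ by $0$ gives plain follow the leader. For the three families listed in Sec.~2, $\hat M_k$ is the sample mean-variance whenever the estimate exists, so this variant is the MV-FL policy of~\cite{VBZ}.

\subsection{The Bandit Setting}

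With bandit feedback, $\hat D_{ij}$ is most accurate when $i$ and $j$ have been sampled in the ratio $s_i:s_j$. Sampling them at random in this ratio would itself create decision variance. MV-Ladder instead moves the ladder to $\pm b_t$ according to the deterministic sequence $u_t$. While $|D_{ij}|$ is well below $b_t$, the policy alternates between $i$ and $j$ in the right ratio, on an almost deterministic schedule. The decision becomes uncertain only when $b_t$ has shrunk to about $|D_{ij}|$, and by then the samples are in the right ratio.

\begin{theorem}\label{thm:upper}
In either feedback setting and for every prior, MV-Ladder satisfies
\[
B_\pi(T)=(C^*+o(1))\sqrt T .
\]
The variant with $\hat x=0$ is conventional and satisfies $B_\pi(T)=(C^0+o(1))\sqrt T$.
\end{theorem}
\noindent\emph{Proof.} See Appendix C.
\medskip

Thus $C^*$ is the optimal constant, and $C^0$ is the optimal constant among conventional policies. The feedback enters only through $s_{ij}$. The bandit constant is therefore between $1$ and $\sqrt2$ times the full information constant.

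\section{Examples}\label{sec:examples}

\paragraph{A dominated action.} Let $K=3$, and put $d=\mu_3-\mu_1$ and $d'=\mu_2-\mu_3$. At a point of $S_{12}$ with $\Gamma_3<dd'$,
\[
F(x)=g(0)(d^2+d'^2)+\Gamma_3x_3+2dd'g(x_3).
\]
Setting the derivative to zero gives
\[
x_3=\sqrt2\,\Phi^{-1}\Big(1-\frac{\Gamma_3}{2dd'}\Big),\qquad
\kappa=g(0)(d^2+d'^2)+2\sqrt2\,dd'\,\varphi(x_3/\sqrt2).
\]
Take $\lambda=1$ and Gaussian actions with $(\mu,\sigma^2)$ equal to $(0,1)$, $(8,9)$ and $(4,10)$. Then $\Gamma_3=5$ and $\kappa\approx28.9$, whereas $F(0)\approx36.1$. Let the prior be continuous, positive at this point and supported close to it. The learner then knows from the start that action 3 has a lower mean and a higher variance than action 2. Even with full information, every asymptotically optimal policy plays action 3 an expected $\Theta(\sqrt T)$ times under the prior. Doing so saves about $20\%$ of the regret of MV-FL.

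\paragraph{Bernoulli actions.} Here $M_k=\mu_k(1-\lambda-\mu_k)$. At a tie with $\mu_i\ne\mu_j$, this gives $\Gamma_k=(\mu_k-\mu_i)(\mu_j-\mu_k)$, so the model lies exactly on the boundary of~\eqref{eq:wet}. Hence $C^*=C^0$, and MV-FL attains the optimal full information constant for every prior.

\paragraph{Many actions.} With more actions, a ladder can have more steps, and the saving is no longer bounded.

\begin{theorem}\label{thm:many}
Let the rewards be Gaussian with unknown means and variances. Under the prior, let the pairs $(\mu_k,M_k)$ be independent and uniform on $[0,1]\times[1,2]$. In either feedback setting, for $K\ge3$,
\[
C^*=\Theta(K^{2/3})\qquad\text{and}\qquad C^0=\Theta(K),
\]
with implied constants that depend only on $\lambda$.
\end{theorem}
\noindent\emph{Proof.} See Appendix D.

\section{Conclusion}

We determined the coefficient of $\sqrt T$ in the optimal Bayes regret under decision variance, for both feedback models. Attaining it can require actions that are known to be inferior, so removing dominated actions beforehand can strictly increase the regret. Our limits are taken with $K$ fixed. Bounds that are uniform in $K$ and $T$ remain open, as does the exact order of the regret when $C^*=0$.

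\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Negating all means if necessary, assume $\mu_i\le\mu_j$.

(a) The function $F$ is continuous and coercive, so it has a minimizer. If $\mu_k\notin J$, then $x_k$ enters only through $\Gamma_kx_k$ and must vanish. We have $-g'(y)=\Pr[\sqrt2Z>y]\le y^{-2}$ for $y>0$. At a minimizer with $x_k>0$, the equation $\partial_kF=0$ therefore gives $\Gamma_k\le|J|^2/x_k^2$. Finally, $g'(0)=-1/2$ gives
\[
\partial_kF(0)=\Gamma_k-\big((\mu_k-\mu_i)(\mu_j-\mu_k)\big)_+ .
\]
By convexity, $0$ is a minimizer exactly when all these derivatives are nonnegative.

(b) Among actions that share a mean, a minimizer uses only the one with the smallest gap. Restrict $F$ to these actions, keeping those with means in $J$. For each such $k$, the linear form $x(a,b)$ equals $x_k$ on a set of pairs $(a,b)$ of positive area. The restriction is thus strictly convex, and the minimizer is unique. By dominated convergence, $F$ is jointly continuous in $(x,\mu,\Gamma)$. Minimizers for converging data are bounded by (a), and each of their limit points minimizes the limiting $F$.

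(c) We first compute the cost of an arbitrary rule $q$. For $k\ne i,j$, put $x_k=\int q_k=\int p_k$. For $a<b$, let
\[
A(z)=\sum_{\mu_k\le a}q_k(z),\qquad B(z)=\sum_{\mu_k\ge b}q_k(z),\qquad
Q_{ab}(r)=\int\big[A(z)B(z+r)+B(z)A(z+r)\big]dz .
\]
For $\mu_k<\mu_l$ we have $(\mu_l-\mu_k)^2=2\iint_{a<b}\I[\mu_k\le a,\ b\le\mu_l]\,da\,db$. Also $\int\varphi(z-h)\varphi(z'-h)\,dh=\gamma(z-z')$, where $\gamma$ is the density of $\sqrt2Z$. Tonelli's theorem gives
\begin{equation}\label{eq:layer}
\En(q)=\sum_{k\ne i,j}\Gamma_kx_k+2\iint_{a<b}\int_0^\infty\gamma(r)\,Q_{ab}(r)\,dr\,da\,db .
\end{equation}
For the ladder, $Q_{ab}=0$ if $a<\mu_i$ or $b>\mu_j$. For $a<b$ in $J$, the functions $A$ and $B$ are indicators of opposite half-lines at distance $x(a,b)$. Then $Q_{ab}(r)=(r-x(a,b))_+$, and the inner integral is $g(x(a,b))$.

(d) We may assume that all $x_k$ are finite. Fix $a<b$ in $J$ and $r>0$. Let $H_1=[h_1,h_1+r)$ and $H_2=[h_2,h_2+r)$. Since $A\ge q_i$ and $\varphi(z-h_1)\ge\varphi(r)$ on $H_1$, we have $\int_{H_1}(1-A)\le\eta/\varphi(r)$. Similarly, $\int_{H_2}(1-B)\le\eta/\varphi(r)$.

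For $u\in[0,r)$, label each point $z$ of the lattice $u+r\mathbb Z$ independently. The label is low with probability $A(z)$, high with probability $B(z)$, and middle otherwise. At least one of the following must occur:
\begin{itemize}
\item the lattice point in $H_1$ is not low, or the lattice point in $H_2$ is not high;
\item some point is middle;
\item some low point is adjacent to a high point.
\end{itemize}
Apply the union bound and integrate over $u$. Since $\int(1-A-B)=x(a,b)$, we obtain
\[
r\le2\eta/\varphi(r)+x(a,b)+Q_{ab}(r).
\]
As $Q_{ab}\ge0$, it follows that $Q_{ab}(r)\ge(r-x(a,b))_+-\min(r,2\eta/\varphi(r))$. Substituting in~\eqref{eq:layer} gives $\En(q)\ge F(x)-|J|^2\omega(\eta)$, where
\[
\omega(\eta)=\int_0^\infty\gamma(r)\min(r,2\eta/\varphi(r))\,dr .
\]
This tends to $0$ with $\eta$ by dominated convergence.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
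For each $n$ take an arbitrary policy, and consider its round $n+1$. Since $\sum_{n\le T}n^{-1/2}\sim2\sqrt T$, it suffices to prove
\begin{equation}\label{eq:oneround}
\liminf_n\sqrt n\int r^W_{n+1}\,w\,d\theta\ge C^W/2 .
\end{equation}

\paragraph{Step 1: a line on which the sampling rule does not matter.}
Fix $\vartheta\in S_{ij}$ and define a direction $v=v(\vartheta)$ as follows, with all quantities evaluated at $\vartheta$.
\begin{itemize}
\item Under bandit feedback, $v_k=I_k^{-1}\nabla M_k/s_k$ for $k\ne j$, and $v_j=-I_j^{-1}\nabla M_j/s_j$.
\item Under full information, $v_i=I_i^{-1}\nabla M_i/s_{ij}$, $v_j=-I_j^{-1}\nabla M_j/s_{ij}$, and $v_k=0$ otherwise.
\end{itemize}
In both cases $v\cdot\nabla D_{ij}=s_{ij}$. Moreover, the sum of $v_k^\top I_kv_k$ over the actions observed in any one round equals $1$.

Let $P_n(y)$ be the law of $\pi_{n+1}$ under $\vartheta+yv$. It is continuous in $y$. We claim that if $y_n\to0$, then every subsequence has a further subsequence and a rule $q$ such that
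\begin{equation}\label{eq:limit}
P_n(y_n+h_n/\sqrt n)\to p(h)=\E[q(h+Z)]\qquad\text{whenever }h_n\to h .
\end{equation}
Put $\theta^n=\vartheta+y_nv$ and $Z_n=n^{-1/2}\sum v_k\cdot(Y_k(X)-\nabla\psi_k(\theta^n_k))$. The sum runs over all observations $(k,X)$ in the first $n$ rounds. By Taylor expansion of $\psi_k$, the log-likelihood ratio of $\theta^n+h_nv/\sqrt n$ to $\theta^n$ is $h_nZ_n-h^2/2+o(1)$, uniformly over histories.

Likelihood ratios have mean one, so $\E_{\theta^n}[e^{hZ_n}]\to e^{h^2/2}$ for every real $h$. Hence $Z_n$ converges in law to $Z$, and the likelihood ratios are uniformly integrable. Along a subsequence, $(Z_n,\pi_{n+1})$ converges in law. Let $q(z)$ be the conditional law of the limiting action given $Z=z$. Then the left side of~\eqref{eq:limit} tends to $\E[q(Z)e^{hZ-h^2/2}]=\E[q(h+Z)]$, as claimed.

\paragraph{Step 2: the cost on one line.}
Let $\epsilon_n=n^{-1/5}$. We show that
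\begin{equation}\label{eq:line}
\ell:=\liminf_n\sqrt n\int_{-\epsilon_n}^{\epsilon_n}r^W_{n+1}(\vartheta+yv)\,dy\ \ge\ \kappa^W(\vartheta).
\end{equation}
We may assume that $\ell<\infty$ and that $\mu_i\ne\mu_j$ at $\vartheta$. Pass to a subsequence that converges to $\ell$.

For $y\in[\epsilon_n/4,\epsilon_n/2]$, every action other than $j$ has price at least a positive constant times $\epsilon_n$. Since $\sqrt n\,\epsilon_n^2\to\infty$, this interval contains a point $y_n^+$ with $P_{n,j}(y_n^+)\to1$. In the same way, $[-\epsilon_n/2,-\epsilon_n/4]$ contains a point $y_n^-$ with $P_{n,i}(y_n^-)\to1$.

Fix $\eta\in(0,1)$. Let $y_n$ be the largest $y\in[y_n^-,y_n^+]$ with $P_{n,i}(y)\ge1-\eta$, and take $q$ from~\eqref{eq:limit}. Then $p_i(0)\ge1-\eta$. With $L$ and $\En$ computed from the means and prices at $\vartheta$, Fatou's lemma gives $\En(q)\le\ell$.

If $\sqrt n(y_n^+-y_n)$ has a finite limit point $h$, then $p_j(h)=1$. Otherwise, the choice of $y_n$ gives $p_i(h)\le1-\eta$ for all $h>0$. Since $\En(q)<\infty$, we have $L(p(h))\to0$ along some sequence $h\to\infty$. The only zeros of $L$ are the point masses at $i$ and $j$, so $p_j(h)\to1$ along that sequence. In both cases, Lemma~\ref{lem:profile}(d) gives $\ell\ge\kappa^W(\vartheta)-|J|^2\omega(\eta)$. Letting $\eta\to0$ proves~\eqref{eq:line}.

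\paragraph{Step 3: integration over ties.}
Choose compact sets $U_{ij}\subset S_{ij}$. The field $v$ is smooth and transversal to $S_{ij}$. For large $n$, the map $(\vartheta,y)\mapsto\vartheta+yv(\vartheta)$ is therefore injective on $U_{ij}\times[-\epsilon_n,\epsilon_n]$, and the images for different pairs are disjoint. In these coordinates, $d\theta=(s_{ij}+o(1))\,d\nu_{ij}\,dy$ uniformly. By~\eqref{eq:line}, the almost everywhere continuity of $w$, and Fatou's lemma, the left side of~\eqref{eq:oneround} is at least
\[
\sum_{i<j}\int_{U_{ij}}s_{ij}\,\kappa^Ww\,d\nu_{ij}.
\]
Letting $U_{ij}$ increase to $S_{ij}$ completes the proof.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All estimates below hold for large $t$, uniformly over $\theta$ in the support of $w$. We view the successive observations of each action as an i.i.d.\ sequence drawn in advance. Under full information, conditions that involve $u_t$ are to be omitted.

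\paragraph{Step 1: concentration and forced rounds.}
Let $G_t$ be the event that
\[
|\hat\theta_{k,n}-\theta_k|\le c\sqrt{(\log t)/n}\qquad\text{for all }k\text{ and all }\tfrac14\log^2t\le n\le t .
\]
The variables $Y_k$ are uniformly sub-exponential, and $\nabla\psi_k$ is a diffeomorphism onto its image. Chernoff's bound thus gives $\Pr[G_t^c]\le t^{-2}$ for a large enough constant $c$. Let $E_t$ be the event that $G_t$ holds and round $t$ is not forced.

Suppose $G_t$ holds and the pair $k,l$ forces round $t$. We claim that $n=\min(N_k,N_l)$ satisfies
\[
n=O\big(\max(|D_{kl}|,b_t)^{-2}\log^2t\big).
\]
This is clear if $n\le2\log^2t$, because $D_{kl}$ is bounded. Otherwise, the forcing condition gives $\max(|\hat D_{kl}|,b_t)\le\sqrt{2/n}\,\log t$, and $G_t$ gives $|\hat D_{kl}-D_{kl}|=O(\sqrt{(\log t)/n})$. The claim follows.

Such a round plays an action that has $n$ observations. Up to time $T$, the number of these rounds is therefore $O(\sum_{k<l}\max(|D_{kl}|,b_T)^{-2}\log^2T)$. By (D), its prior mean is $O(T^{1/3}\log^2T)$. Hence
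\begin{equation}\label{eq:bad}
\sum_{t\le T}\int\Pr\nolimits_\theta[E_t^c]\,w\,d\theta=o(\sqrt T).
\end{equation}
Since $L_\theta$ is Lipschitz, we may redefine $\pi_t$ outside $E_t$ when bounding $r_t$, at a total cost of $o(\sqrt T)$. The forcing condition also shows directly that at most $O(t^{2/3}\log^2t)$ of the first $t$ rounds are forced, on every sample path.

\paragraph{Step 2: decisions in unforced rounds.}
Put $\delta_t=(\log t)^{-1/4}$. Suppose $G_t$ holds, and let $m\in[\sqrt t,t]$ be an unforced round. In that round, all pairs satisfy
\[
\min(N_k,N_l)>\big(1+\max(|\hat D_{kl}|,b_m)^{-2}\big)\log^2m .
\]
This is also true under full information, where $N_k=m-1$. Consequently,
\begin{equation}\label{eq:acc}
|\hat\theta_k-\theta_k|+|\hat\theta_l-\theta_l|+|\hat D_{kl}-D_{kl}|=O\big(\delta_t^2\max(|D_{kl}|,b_m)\big).
\end{equation}
Indeed, $G_t$ first gives this with $\hat D_{kl}$ on the right, and $\delta_t\to0$ lets us replace it by $D_{kl}$.

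Given $\theta$, let $i<j$ be the two best actions. Put $D=D_{ij}$ and $\alpha=s_i/(s_i+s_j)$. Let $V$ be the third smallest gap, with $V=1$ if $K=2$. Let $\beta_m(\theta)$ be the offset that the algorithm would use in round $m$ if its estimates were exact.

Assume in addition that $V>b_m\log m$. By~\eqref{eq:acc}, the third smallest estimated gap is at least $V/2$ when $K\ge3$. Lemma~\ref{lem:profile}(a) then gives
\begin{equation}\label{eq:width}
\textstyle\sum_k\hat x_k=O(V^{-1/2}),\qquad\text{so}\qquad m^{-1/2}\sum_k\hat x_k=O(\delta_t^2b_m).
\end{equation}
The bounds~\eqref{eq:acc} and~\eqref{eq:width} have three consequences for round $m$.
\begin{enumerate}
\item[(i)] If $|D|>2b_m$, the best action is played.
\item[(ii)] If $|D|\le2b_m$ and $|u_m-\alpha|>b_m$, the algorithm selects the pair $i,j$ and the offset $\beta_m(\theta)$.
\item[(iii)] If, in case (ii), also $|D-\beta_m(\theta)|>\delta_tb_m$, it plays $i$ when $D<\beta_m(\theta)$ and $j$ otherwise.
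\end{enumerate}

\paragraph{Step 3: negligible parameters.}
By (D), the set $\{V\le b_t\log^2t\}$ has prior mass $O(b_t^2\log^4t)$. Its total contribution is $o(\sqrt T)$.

Next consider the pairs $(t,\theta)$ with $|D|\le2b_t$ and $|u_t-\alpha|\le b_t\log t$. For each integer $m\ge1$, the distance from $m\sqrt2$ to the nearest integer is at least $1/(4m)$. The points $u_n,\dots,u_{2n}$ are thus $1/(4n)$-separated. For a given $\theta$, the condition on $u_t$ holds for $O(nb_n\log n)$ rounds $t\in[n,2n]$. The set $\{|D|\le2b_n\}$ has prior mass $O(b_n)$. Summing over dyadic blocks gives a contribution of $O(T^{1/3}\log T)$.

Among the remaining parameters, call $\theta$ \emph{critical at time $t$} if $|D-\beta_t(\theta)|\le\delta_tb_t$. If a remaining $\theta$ is not critical, apply (i) or (iii) with $m=t$. On $E_t$ the action is then determined by $(t,\theta)$, and its gap is at most $|D|\,\I[|D|\le2b_t]$. Redefine $\pi_t$ to be this same action outside $E_t$. The decision variance vanishes, and the prior mean of the gap is $O(b_t^2)$. These parameters also contribute $o(\sqrt T)$.

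\paragraph{Step 4: the estimate at a critical parameter.}
Let $\theta$ be critical at time $t$, and consider bandit feedback. Fix $\epsilon>0$. For large $t$ and all $m\in[\epsilon t,(1-\epsilon)t]$, we have $V>b_m\log m$ and
\[
|D|\le(1+\delta_t)b_t<(1-\delta_t)b_m .
\]
By (iii), on $G_t$ every such unforced round with $|u_m-\alpha|>b_m$ plays $i$ if $u_m<\alpha$ and $j$ otherwise. The sequence $u_m$ is equidistributed, uniformly over intervals, and only $o(t)$ rounds are forced. Since $\epsilon$ is arbitrary, at round $t$ we have
\[
N_i=(\alpha+o(1))t,\qquad N_j=(1-\alpha+o(1))t\qquad\text{uniformly on }G_t .
\]
Note that $\alpha$ is bounded away from $0$ and $1$, and that $s_i^2/\alpha+s_j^2/(1-\alpha)=s_{ij}^2$. Under full information, $N_i=N_j=t-1$ and $s_i^2+s_j^2=s_{ij}^2$.

In both settings, on $G_t$ and for $k\in\{i,j\}$, the error $\hat M_k-M_k$ is within $O((\log t)/t)$ of the average of
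\[
\nabla M_k^\top I_k^{-1}\big(Y_k(X)-\nabla\psi_k\big)
\]
over the first $N_k$ observations of $k$. These variables are centered, with variance $s_k^2$ and uniformly bounded third absolute moments. Put $\xi_t=\sqrt t\,(\hat D_{ij}-D)\,\I[G_t]/s_{ij}$. Doob's inequality gives $\E[\xi_t^2]=O(1)$. By Kolmogorov's maximal inequality, replacing $N_i$ and $N_j$ by their deterministic equivalents changes $\xi_t$ by a term that tends to zero in probability. Lyapunov's central limit theorem then shows that $\xi_t$ converges in law to $Z$ along every sequence of critical parameters.

\paragraph{Step 5: the cost of the critical parameters.}
Put $h=\sqrt t\,(D-\beta_t(\theta))/s_{ij}(\theta)$. Let $\tilde\theta=\hat\theta$ on $E_t$, and $\tilde\theta=\theta$ otherwise. Build the ladder for the pair $i,j$ from $\tilde\theta$, and let $\tilde\pi_t$ be its action at
\[
(h+\xi_t)\,s_{ij}(\theta)/s_{ij}(\tilde\theta).
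\]
By (ii), $\tilde\pi_t=\pi_t$ on $E_t$. Let $\tilde r_t(\theta)$ be the value of $L_\theta$ at the law of $\tilde\pi_t$, and put $f_t=(\tilde r_t-2b_t)_+$. The critical set has prior mass $O(b_t)$, so replacing $\tilde r_t$ by $f_t$ changes the total by $o(\sqrt T)$.

Actions $i$ and $j$ have gaps at most $2b_t$, and the ladder has total width $O(V^{-1/2})$. Since $V$ is bounded above, Chebyshev's inequality gives
\begin{equation}\label{eq:dom}
f_t(\theta)=O\big(\min(1,V^{-1}h^{-2})\big).
\end{equation}
Now let a sequence of critical parameters converge to a point $\vartheta\in S_{ij}$ with distinct positive gaps, and let $h\to h'$. By~\eqref{eq:acc}, $\tilde\theta\to\vartheta$ uniformly over outcomes. Lemma~\ref{lem:profile}(b) and Step 4 give
\begin{equation}\label{eq:point}
f_t(\theta)\to L_\vartheta(p^\vartheta(h')),
\end{equation}
where $p^\vartheta$ is the profile of the optimal ladder at $\vartheta$.

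To integrate, let $\Psi(\vartheta,y)$ be the flow of $\nabla D_{ij}/|\nabla D_{ij}|^2$ started at $\vartheta\in\{D_{ij}=0\}$. Then $D_{ij}(\Psi(\vartheta,y))=y$, and $d\theta=(1+o(1))\,d\nu_{ij}\,dy$ for $|y|\le2b_t$. A critical $\theta$ lies within $O(b_t)$ of its base point $\vartheta$. By the exclusions in Step 3, $\vartheta\in S_{ij}$, $V(\vartheta)/V(\theta)\to1$ and $\beta_t(\vartheta)=\beta_t(\theta)$. We may thus write each critical parameter uniquely as
\[
\theta=\Psi\big(\vartheta,\ \beta_t(\vartheta)+s_{ij}(\vartheta)h'/\sqrt t\big).
\]
Here $h=(1+o(1))h'$, the point $\vartheta$ stays in a fixed compact subset of $\Theta$, and $\sqrt t\,d\theta=(1+o(1))s_{ij}\,d\nu_{ij}\,dh'$.

The integral of the bound~\eqref{eq:dom} over $h'$ is $O(V(\vartheta)^{-1/2})$, which is $\nu_{ij}$-integrable on that compact set by (D). The reverse Fatou lemma, \eqref{eq:point} and Lemma~\ref{lem:profile}(c) now give
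\[
\limsup_t\sqrt t\int_{\text{critical}}f_t\,w\,d\theta
\le\sum_{i<j}\int_{S_{ij}}s_{ij}\,w\int_\R L_\vartheta(p^\vartheta(h'))\,dh'\,d\nu_{ij}=\frac{C^*}2 .
\]
Summing over $t$ gives $B_\pi(T)\le(C^*+o(1))\sqrt T$. Theorem~\ref{thm:lower} gives equality.

For $\hat x=0$, the same proof gives the upper bound with $F(0)$ in place of $\kappa$, that is, with $C^0$. On $E_t$ this variant plays an action whose estimated gap is at most $b_t$. By~\eqref{eq:acc}, its true gap is at most $2b_t$. The variant is therefore conventional by~\eqref{eq:bad}, and Theorem~\ref{thm:necessary}(a) gives equality.
\end{proof}

\section*{Appendix D}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The pair $(\mu_k,M_k)$ is a smooth reparametrization of the Gaussian family. The prior is discontinuous only where one of these coordinates is at an endpoint of its range, which is a $\nu_{ij}$-null set. On its support, $\sigma_k^2\in[1,2+\lambda]$ and $s_k^2=2\sigma_k^4+\lambda^2\sigma_k^2$. Hence $s_{ij}=\Theta(1)$.

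In the coordinates $(\mu_1,\dots,\mu_K,M_2,\dots,M_K)$, the measure $w\,d\nu_{12}$ is Lebesgue measure on $[0,1]^K\times[1,2]^{K-1}$. The set $S_{12}$ has mass $1/(K-1)$. In this proof, $\E$ and $\Pr$ refer to the normalized restriction to $S_{12}$. By symmetry,
\[
C^*=K\,\E[s_{12}\kappa],\qquad C^0=Kg(0)\,\E[s_{12}(\mu_1-\mu_2)^2]=\Theta(K).
\]
It remains to show that $\E[\kappa]=\Theta(K^{-1/3})$.

The means are independent, uniform, and independent of the gaps. Let $m=\lfloor K^{1/3}\rfloor\le K-2$, and let $\Gamma_{(m)}$ be the $m$-th smallest positive gap. Uniform spacings are exchangeable, so $\Gamma_{(m)}$ is distributed as the $m$-th smallest of $K-1$ uniform points in $[0,1]$. Thus $\E[\Gamma_{(m)}]=m/K$. Markov's inequality, applied to the number of these points below $m/(2K)$, gives $\Pr[\Gamma_{(m)}\ge m/(2K)]\ge1/2$.

\emph{Upper bound.} Give width $1$ to the $m$ actions with the smallest positive gaps, and width $0$ to the others. Since $z_+\le e^{z-1}$, we have $g(y)\le e^{-y}$. For $a,b\in[0,1]$, the variable $x(a,b)$ is binomial with parameters $m$ and $|a-b|$, so $\E[e^{-x(a,b)}]\le e^{-m|a-b|/2}$. Therefore
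\[
\E[\kappa]\le\frac{m^2}K+\iint_{[0,1]^2}e^{-m|a-b|/2}\,da\,db\le\frac{m^2}K+\frac4m=O(K^{-1/3}).
\]

\emph{Lower bound.} With probability at least $1/8$, both $|J|\ge1/2$ and $\Gamma_{(m)}\ge m/(2K)$. On this event, divide $J$ into $2m$ open intervals of equal length. At least $m$ of them contain none of the means of the $m-1$ actions with the smallest positive gaps. Fix any widths $x$. For such an interval $U$, let $y=\sum_{\mu_k\in U}x_k$. The actions with means in $U$ and the square $U\times U$ together contribute at least
\[
\frac{m}{2K}\,y+\frac{g(y)}{16m^2}\ \ge\ \min\Big(\frac m{2K},\frac{g(1)}{16m^2}\Big)
\]
to $F(x)$. Summing over $m$ such intervals gives $\kappa=\Omega(K^{-1/3})$ on this event.
\end{proof}

\begin{thebibliography}{99}
\bibitem{VBZ} S. Vakili, A. Boukouvalas and Q. Zhao. Decision variance in risk-averse online learning. arXiv:1807.09089, 2018.
\bibitem{Lai} T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics}, 15, 1987.
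\bibitem{Sani} A. Sani, A. Lazaric and R. Munos. Risk-aversion in multi-armed bandits. \emph{NeurIPS}, 2012.
\bibitem{VZ} S. Vakili and Q. Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257, 2016.
\bibitem{BR1} O. Besbes and A. Rieger. How risky is your data-driven policy? arXiv:2611.04292, 2026.
\bibitem{BR2} O. Besbes and A. Rieger. Beyond expected profit: how risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310, 2026.
\bibitem{KLQ} T. Kitagawa, S. Lee and C. Qiu. Treatment choice with nonlinear regret. arXiv:2205.08586, 2022.
\bibitem{CL} Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.
\bibitem{WYZ} K. Wang, Y. Ye and H. Zhong. Toward the optimal regret--instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.
\bibitem{Esf} H. Esfandiari et al. Replicable bandits. arXiv:2210.01898, 2022.
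\bibitem{AB} G. Alberti and G. Bellettini. A nonlocal anisotropic model for phase transitions, Part I: the optimal profile problem. \emph{Mathematische Annalen}, 310, 1998.
\bibitem{EO} S. Esedo\={g}lu and F. Otto. Threshold dynamics for networks with arbitrary surface tensions. \emph{Communications on Pure and Applied Mathematics}, 68, 2015.
\bibitem{Borell} C. Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 70, 1985.
\bibitem{Adu} K. Adusumilli. Neyman allocation is minimax optimal for best arm identification with two arms. Preprint, 2022.
\bibitem{Arm} T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. Preprint, 2022.
\end{thebibliography}

\end{document}
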